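\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\Dtr}{\mathcal D_m^{\mathrm{tr}}}
\newcommand{\fair}{\mathrm{fair}}

\begin{document}
\title{Elementary Proofs for Fair Regression under\\ Approximate Demographic Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate demographic parity keeps the prediction distributions of all
sensitive groups within a given Wasserstein distance of one another. Wang,
Zhang and Wong showed that a plug-in estimator recovers the optimal fair
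quantile functions with squared error $O_p(\rho_m^2+n^{-1})$, where $\rho_m$
is the regression error and $n$ is the calibration sample size.

We give a short proof of this theorem under the same assumptions. Its
ingredients are a swap of two terms in a finite sum, the variance of a binomial
count, and the mean value theorem. It needs no empirical-process inequality,
optimal transport theory, or differentiation in a function space, and it gives
an explicit finite-sample bound for all tolerances at once. We also prove the
two companion results directly: the equality of the prediction and transport
infima, and the consistency of the final predictor. The latter now comes with a
rate and needs no continuity assumption on the fair quantiles.
\end{abstract}

\section{Introduction}

A predictive model satisfies \emph{demographic parity} (DP) when its output has
one distribution across all sensitive groups. Enforcing this exactly can cost
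much accuracy. \citet{wang2026}, cited below as WZW, therefore allow any two
group distributions to differ by at most $\epsilon$ in the Wasserstein distance
$W_p$. Their estimator fits a regression score, computes its empirical
quantiles in each group, and adjusts these quantiles by constrained
minimization.

The result that WZW call their main one, their Theorem~2, is the convergence
rate of the adjusted quantiles. Its proof first bounds the error in the
empirical quantiles and then shows that the minimizer is stable. The first part
combines the quantile formula for $W_2$, an intermediate empirical measure, the
Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, and an inversion of distribution
functions. The second uses Fr\'echet gradients in a weighted Hilbert space, two
variational inequalities, and an auxiliary stochastic bound on the gradient at
the fitted scores.

We keep the division into two parts, but replace each by a calculation with
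real numbers. A sample rank is a binomial count, and its variance controls the
quantile error. Each of the two minimizers does at least as well as their
midpoint, and this gives stability.

\subsection*{Our Contributions}

Theorems~\ref{thm:infima} and~\ref{thm:rate} and Corollary~\ref{cor:predictor}
are numbered as in WZW. The proof of Theorem~\ref{thm:rate} uses neither of the
other two.

\begin{itemize}
\item \textbf{An elementary proof of the rate.}
We prove Theorem~\ref{thm:rate} for every number of groups, every
$p\in[1,\infty]$, every $\epsilon\ge0$, and all costs allowed by WZW. None of
the tools listed above is used. The argument also gives an explicit bound whose
constants do not involve $p$, $\epsilon$, or the smallest group proportion.

\item \textbf{Equality of infima from one quantile transform.}
WZW deduce Theorem~\ref{thm:infima} from the weak density of transport maps
among couplings. We write down the required map by storing the prediction in
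the fractional part of a real number.

\item \textbf{Prediction error without continuity.}
We obtain Corollary~\ref{cor:predictor} from the monotonicity of the estimated
curves. This removes an assumption of WZW and their Stieltjes integration by
parts, and it yields a rate.
\end{itemize}

\paragraph{Related work.}
The model, the estimator, and the three results are due to WZW, and we know of
no other proof of their rate theorem. Under strict DP and squared loss,
\citet{chzhen2020} and \citet{legouic2020} characterize the optimal predictor
through a Wasserstein barycenter. The former also use rank statistics to obtain
finite-sample guarantees. \citet{feng2026} treat general losses under strict DP
and prove rates for a different estimator over a class of smooth quantile
functions.

Our devices have classical sources. \citet{bousquet2002} prove stability of
regularized learning by comparing two minimizers with their convex
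combinations, and we borrow that idea. The swap argument is the usual proof of
the rearrangement inequality \citep[Chapter~X]{hardy1952}. The constant
$1/(6k)$ that appears in our rank calculation is the known mean squared $W_2$
error of a uniform sample of size $k$ \citep[Theorem~4.7]{bobkov2019}. Equality
of the Monge and Kantorovich values is proved by \citet{ambrosio2003} and
\citet{pratelli2007}. A short proof, which glues together one map for each cell
of a partition, is given by \citet[Propositions~2.7 and~2.11]{lacker2018}. Our
map is a closed formula for that construction on the line. These references
are given for credit; no result from them is assumed.

Section~\ref{sec:setup} describes the population problem and
Section~\ref{sec:estimation} the estimator. Section~\ref{sec:theory} states the
statistical results, and Section~\ref{sec:conclusion} comments on their scope.
All proofs are in Appendix~\ref{app:proofs}.

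\section{Problem Setup and Population Characterization}\label{sec:setup}

Let $X$ be the covariates, $Y$ the response, and $S\in\{1,\dots,K\}$ the group,
with $r_s=\PP(S=s)>0$. A predictor is a measurable function $f(x,s)$ with
values in $\cI=[a,b]$. We fix a measurable latent score $f^*(x,s)\in\cI$. A
loss $\ell$ then induces the cost
\[
\cC(z,q)=\E\{\ell(Y,q)\mid f^*(X,S)=z\}.
\]
If $Y\perp(X,S)\mid f^*(X,S)$, as WZW assume, the risk of $f$ equals
$\E\,\cC(f^*(X,S),f(X,S))$. From here on we work only with $\cC$. The law,
distribution function, and quantile function of $f^*(X,S)$ given $S=s$ are
denoted by $\mu_s$, $F_s^*$, and $Q_s^*$.

The quantile function of a distribution function $F$ is
$Q(u)=\inf\{t:F(t)\ge u\}$, extended to $u=0,1$ by limits. Thus
\begin{equation}\label{eq:inverse}
Q(u)\le t\iff u\le F(t),\qquad 0<u<1,
\end{equation}
and $Q$ maps a uniform variable to one with distribution function $F$. If $F$
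is continuous and $Z\sim F$, then $F(Z)$ is uniform and $F(Q(u))=u$. Norms
$\|\cdot\|_p$ are taken over $(0,1)$.

\subsection{The Prediction and Transport Problems}

Fix $p\in[1,\infty]$ and $\epsilon\ge0$. Call laws $\nu_1,\dots,\nu_K$ on $\cI$
\emph{feasible} if $W_p(\nu_i,\nu_j)\le\epsilon$ for all $i,j$. Call a predictor
feasible if its $K$ conditional laws given $S$ are feasible. With
$\Pi(\mu,\nu)$ the set of couplings of $\mu$ and $\nu$, put
\[
J_{\mathrm{pred}}=\inf_{f\text{ feasible}}\E\,\cC(f^*(X,S),f(X,S)),
\qquad
J_{\mathrm{OT}}=\inf_{(\nu_s)\text{ feasible}}\sum_{s=1}^K r_s
\inf_{\gamma_s\in\Pi(\mu_s,\nu_s)}\int\cC\,d\gamma_s.
\]

\begin{theorem}[Equality of infima]\label{thm:infima}
Let every $\mu_s$ be non-atomic and let $\cC$ be continuous on $\cI^2$. Then
$J_{\mathrm{pred}}=J_{\mathrm{OT}}$. Suppose also that $(\bar\nu_s)$ attains
$J_{\mathrm{OT}}$ and that, for each $s$, a map $T_s$ induces an optimal
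coupling of $\mu_s$ and $\bar\nu_s$. Then $T_s(f^*(x,s))$ attains
$J_{\mathrm{pred}}$.
\end{theorem}

\subsection{The Quantile Problem}

Let $\mathcal K$ consist of the tuples $\mathbf Q=(Q_1,\dots,Q_K)$ of
nondecreasing, left-continuous functions from $(0,1)$ to $\cI$ such that
$\|Q_i-Q_j\|_p\le\epsilon$ for all $i,j$. By the triangle inequality,
$\mathcal K$ contains the midpoint of any two of its elements. The target of
estimation is a minimizer $\mathbf Q^{\fair}$ over $\mathcal K$ of
\[
G(\mathbf Q)=\sum_{s=1}^K r_s\int_0^1\cC(Q_s^*(u),Q_s(u))\,du.
\]
The associated predictor is $f^*_{\fair}(x,s)=Q_s^{\fair}(F_s^*(f^*(x,s)))$.

\section{Estimation Procedure}\label{sec:estimation}

The known-cost plug-in estimator of WZW starts from a score $\hat f$, fitted on
a training sample $\Dtr$ and clipped to $\cI$. It then uses a calibration
sample $(X_i,S_i)_{i\le n}$. Let $n_s$ be the size of group $s$ in this sample
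and let $\hat r_s=n_s/n$. Write $\hat F_s$ and $\hat Q_s^*$ for the empirical
distribution and quantile functions of the fitted scores in that group. Thus
$\hat Q_s^*(u)$ is the $\lceil n_su\rceil$th smallest fitted score.

The estimator $\hat{\mathbf Q}$ is a minimizer over $\mathcal K$ of
\[
\widehat G(\mathbf Q)=\sum_{s=1}^K\hat r_s\int_0^1
\cC(\hat Q_s^*(u),Q_s(u))\,du.
\]
An empty group has weight zero in $\widehat G$; to keep the notation uniform,
we then read $\hat Q_s^*$ as $Q_s^*$. When no group is empty, the final
predictor is $\hat f_{\fair}(x,s)=\hat Q_s(\hat F_s(\hat f(x,s)))$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Assumptions}

The following conditions are contained in Assumptions~4--7 of WZW and their
sampling scheme. Our $\kappa$ and $L$ are their $\mu$ and $L_z$.

\begin{assumption}[Sampling]\label{as:sampling}
The number $K$ and the proportions $r_s>0$ are fixed. The calibration
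observations are i.i.d.\ copies of $(X,S)$, independent of $\Dtr$.
\end{assumption}

\begin{assumption}[Score densities]\label{as:density}
Each $\mu_s$ is supported on a compact interval $\cI_s$, where it has a density
between constants $\underline c>0$ and $\bar c<\infty$.
\end{assumption}

\begin{assumption}[First-stage error]\label{as:first}
For a deterministic sequence $\rho_m\to0$ and every $s$,
\[
R_s:=\E\big[\{\hat f(X,s)-f^*(X,s)\}^2\mid\Dtr,S=s\big]=O_p(\rho_m^2).
\]
\end{assumption}

\begin{assumption}[Cost]\label{as:cost}
Let $\mathcal Z\subseteq\cI$ contain every $\cI_s$ and all possible fitted
scores. The derivative $\Psi=\partial_q\cC$ exists on $\mathcal Z\times\cI$.
There are constants $\kappa>0$ and $B,L<\infty$ such that, for $q,q'\in\cI$,
\begin{align*}
\{\Psi(z,q)-\Psi(z,q')\}(q-q')&\ge\kappa(q-q')^2
&&\text{for }z\in\textstyle\bigcup_s\cI_s,\\
|\Psi(z,q)|&\le B&&\text{for }z\in\textstyle\bigcup_s\cI_s,\\
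|\Psi(z,q)-\Psi(z',q)|&\le L|z-z'|&&\text{for }z,z'\in\mathcal Z.
\end{align*}
\end{assumption}

Subtracting $\cC(z,a)$ from the cost changes no minimizer and makes the cost
bounded and Lipschitz on $\mathcal Z\times\cI$. Hence no integrability question
arises. Assumption~\ref{as:density} gives
\begin{equation}\label{eq:density}
\underline c\,|z-Q_s^*(u)|\le|F_s^*(z)-u|\le\bar c\,|z-Q_s^*(u)|,
\qquad z\in\cI_s,\ 0<u<1.
\end{equation}

\subsection{Convergence of Latent Quantiles}

\begin{lemma}\label{lem:quantile}
Under Assumptions~\ref{as:sampling} and~\ref{as:density}, whenever $n_s\ge1$,
\[
\E\big[\|\hat Q_s^*-Q_s^*\|_2^2\mid\Dtr,S_1,\dots,S_n\big]
\le 2R_s+\frac1{3\underline c^2n_s}.
\]
\end{lemma}

\subsection{Convergence of the Fair Predictor}

The first assertion below is the main theorem of WZW. The second is the
finite-sample form that our proof produces.

\begin{theorem}[Rate for the fair quantiles]\label{thm:rate}
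Under Assumptions~\ref{as:sampling}--\ref{as:cost}, any minimizers
$\mathbf Q^{\fair}$ of $G$ and $\hat{\mathbf Q}$ of $\widehat G$ over
$\mathcal K$ satisfy
\[
\sum_{s=1}^K r_s\|\hat Q_s-Q_s^{\fair}\|_2^2=O_p(\rho_m^2+n^{-1}).
\]
More precisely, the left side is at most a random variable $\Gamma$, the same
for all $p$ and $\epsilon$, such that for every $n\ge1$,
\begin{equation}\label{eq:finite}
\E(\Gamma\mid\Dtr)\le\frac8{\kappa^2}\sum_{s=1}^K
\left(2L^2R_s+\frac{B^2}{n}+\frac{L^2}{3\underline c^2n}\right).
\end{equation}
\end{theorem}

Since one $\Gamma$ serves every tolerance, $\epsilon$ may be selected from the
data. The target is then the population solution at the selected tolerance.

For the prediction error, let $\mathcal H_n$ collect the training and
calibration data, and let $X^s$ be an independent draw from the law of $X$
given $S=s$. The predictor $\hat f_{\fair}$ is defined with probability tending
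to one.

\begin{corollary}[Rate for the final predictor]\label{cor:predictor}
Under Assumptions~\ref{as:sampling}--\ref{as:cost}, as $m,n\to\infty$,
\[
\left(\sum_{s=1}^K r_s\,
\E\big[\{\hat f_{\fair}(X^s,s)-f^*_{\fair}(X^s,s)\}^2\mid\mathcal H_n\big]
\right)^{1/2}=O_p\big((\rho_m+n^{-1/2})^{1/3}\big).
\]
\end{corollary}

WZW show that this quantity is $o_p(1)$ when each $Q_s^{\fair}$ is also assumed
continuous. We do not claim that the exponent $1/3$ is optimal.

\section{Conclusion}\label{sec:conclusion}

The rate theorem for approximately fair regression follows from a rank count
and a midpoint comparison. The fairness constraint enters only through the
feasibility of the midpoint. Theorem~\ref{thm:rate} therefore holds, with the
same $\Gamma$, on every convex set of $\cI$-valued quantile tuples on which the
two minima are attained. For example, each pair of groups may have its own
tolerance.

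\appendix
\section{Proofs of the Main Results}\label{app:proofs}

The proofs follow the order of the statements. The second and third together
are the entire proof of the rate theorem.

\begin{proof}[Proof of Theorem~\ref{thm:infima}]
The idea is to pack a rounded score and a prediction into one real number,
which a quantile transform of the score can reproduce.

For a feasible $f$, the conditional laws of $(f^*(X,S),f(X,S))$ given $S$ are
admissible couplings with the same total cost. Hence
$J_{\mathrm{OT}}\le J_{\mathrm{pred}}$.

\emph{From a coupling to a map.}
Take feasible laws $\nu_s$, couplings $\gamma_s\in\Pi(\mu_s,\nu_s)$, and an
integer $N\ge1$. Fix $s$, let $(Z,V)\sim\gamma_s$, and set
\[
W=\lfloor NZ\rfloor+\frac{V-a}{1+b-a},
\qquad \varphi=Q_W\circ F_s^*,
\]
where $Q_W$ is the quantile function of $W$. Then $\varphi$ is nondecreasing,
and $\varphi(Z)$ has the law of $W$ because $\mu_s$ is non-atomic. For an
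integer $j$, one of the events $\{\varphi(Z)<j\}$ and $\{NZ<j\}$ contains the
other, by monotonicity. Both have probability $\PP(W<j)$. Therefore
$\lfloor\varphi(Z)\rfloor=\lfloor NZ\rfloor$ almost surely.

The $\cI$-valued function
$d(w)=\min\{b,\,a+(1+b-a)(w-\lfloor w\rfloor)\}$ satisfies $d(W)=V$. Put
$T_{s,N}=d\circ\varphi$. Applying $w\mapsto(\lfloor w\rfloor,d(w))$ to
$\varphi(Z)$ and to $W$ gives
\begin{equation}\label{eq:samelaw}
(\lfloor NZ\rfloor,T_{s,N}(Z))\overset{\mathrm{law}}{=}(\lfloor NZ\rfloor,V).
\end{equation}

\emph{Comparing costs.}
By \eqref{eq:samelaw}, the predictor $T_{s,N}(f^*(x,s))$ has conditional laws
$\nu_s$, so it is feasible. Replacing $Z$ by
$Z_N=\max\{a,\lfloor NZ\rfloor/N\}$ changes $\cC(Z,q)$ by at most $\omega_N$,
where $\omega_N\to0$ by uniform continuity. Also
$\E\,\cC(Z_N,T_{s,N}(Z))=\E\,\cC(Z_N,V)$ by \eqref{eq:samelaw}. Thus
\[
J_{\mathrm{pred}}\le\sum_s r_s\int\cC\,d\gamma_s+2\omega_N.
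\]
Letting $N\to\infty$ and taking infima proves the equality. In the last
assertion, $T_s(f^*(x,s))$ has the feasible laws $\bar\nu_s$ and has cost
$J_{\mathrm{OT}}$, so it is optimal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
We place each fitted score at the rank of its true score. This cannot reduce
the error, and the true ranks are binomial counts.

Condition on $\Dtr$ and the group labels, and put $k=n_s$. Let $Z_i$ and
$\hat Z_i$, $i=1,\dots,k$, be the true and fitted scores in group $s$. The
variables $U_i=F_s^*(Z_i)$ are independent and uniform. Their ranks
$N_i=\#\{l:U_l<U_i\}$ almost surely form a permutation of $0,\dots,k-1$.

\emph{Changing the order.}
For any permutation $(j_i)$ of $0,\dots,k-1$, consider
\[
\frac1k\sum_{i=1}^k\int_0^1
\Big\{\hat Z_i-Q_s^*\Big(\frac{j_i+t}{k}\Big)\Big\}^2dt.
\]
If $x\le x'$ and $y\le y'$, then
$(x-y)^2+(x'-y')^2\le(x-y')^2+(x'-y)^2$. So swapping a pair that is out of
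order never increases the sum. The sum is therefore smallest when $(j_i)$ ranks
the fitted scores, and it then equals $\|\hat Q_s^*-Q_s^*\|_2^2$. Take $j_i=N_i$
instead, add and subtract $Z_i$, and use the first inequality in
\eqref{eq:density}:
\begin{equation}\label{eq:ranks}
\|\hat Q_s^*-Q_s^*\|_2^2\le\frac2k\sum_{i=1}^k
\left\{(\hat Z_i-Z_i)^2+\frac1{\underline c^2}
\int_0^1\Big(\frac{N_i+t}{k}-U_i\Big)^2dt\right\}.
\end{equation}

\emph{Counting.}
Given $U_i$, the rank $N_i$ is $\operatorname{Binomial}(k-1,U_i)$, so
\[
\E\{(N_i+t-kU_i)^2\mid U_i\}=(k-1)U_i(1-U_i)+(t-U_i)^2.
\]
Averaging over $U_i$ and $t$ gives $(k-1)/6+1/6=k/6$. Each integral in
\eqref{eq:ranks} thus has mean $1/(6k)$, while $\E(\hat Z_i-Z_i)^2=R_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We compare both minimizers with their midpoint
$\mathbf M=(\mathbf Q^{\fair}+\hat{\mathbf Q})/2\in\mathcal K$. Optimality gives
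\begin{equation}\label{eq:midpoint}
0\le\{G(\mathbf M)-G(\mathbf Q^{\fair})\}
+\{\widehat G(\mathbf M)-\widehat G(\hat{\mathbf Q})\}.
\end{equation}

\emph{Step 1: Bound the integrand.}
Fix $s$ and $u$, and write
\[
z=Q_s^*(u),\quad \hat z=\hat Q_s^*(u),\quad
q=Q_s^{\fair}(u),\quad q+2h=\hat Q_s(u).
\]
By Assumption~\ref{as:cost}, for every $y\in\cI$,
\[
|r_s\Psi(z,y)-\hat r_s\Psi(\hat z,y)|
\le e_s(u):=B|\hat r_s-r_s|+L\hat r_s|\hat z-z|.
\]
The integrand of \eqref{eq:midpoint} at $(s,u)$ is $g(1)-g(0)$, where
\[
g(t)=r_s\,\cC(z,q+th)-\hat r_s\,\cC(\hat z,q+h+th).
\]
By the mean value theorem, there is an $x$ between $q$ and $q+h$ with
\begin{align*}
g(1)-g(0)&=h\{r_s\Psi(z,x)-\hat r_s\Psi(\hat z,x+h)\}\\
&\le r_sh\{\Psi(z,x)-\Psi(z,x+h)\}+|h|\,e_s(u)\\
&\le-\kappa r_sh^2+|h|\,e_s(u)
\;\le\;-\frac{\kappa r_sh^2}{2}+\frac{e_s(u)^2}{2\kappa r_s}.
\end{align*}
Integrate over $u$ and sum over $s$. Since $2h=\hat Q_s(u)-Q_s^{\fair}(u)$,
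inequality \eqref{eq:midpoint} yields
\[
\sum_s r_s\|\hat Q_s-Q_s^{\fair}\|_2^2
\le\Gamma:=\frac4{\kappa^2}\sum_s\frac{\|e_s\|_2^2}{r_s}.
\]
The variable $\Gamma$ does not involve $p$, $\epsilon$, or the minimizers.

\emph{Step 2: Take expectations.}
As $n_s$ is $\operatorname{Binomial}(n,r_s)$, we have
$\E(\hat r_s-r_s)^2\le r_s/n$ and $\E\hat r_s^2\le\E\hat r_s=r_s$. The second
term of $e_s$ vanishes when $n_s=0$, and otherwise Lemma~\ref{lem:quantile}
applies with $n_s=n\hat r_s$. Hence
\begin{align*}
\E(\|e_s\|_2^2\mid\Dtr)
&\le2B^2\,\E(\hat r_s-r_s)^2
+2L^2\Big(2R_s\,\E\hat r_s^2+\frac{\E\hat r_s}{3\underline c^2n}\Big)\\
&\le2r_s\Big(\frac{B^2}{n}+2L^2R_s+\frac{L^2}{3\underline c^2n}\Big).
\end{align*}
This proves \eqref{eq:finite}. Its right side is $O_p(\rho_m^2+n^{-1})$ by
Assumption~\ref{as:first}. By the conditional Markov inequality, $\Gamma$
exceeds $\lambda$ times that right side with probability at most $1/\lambda$.
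The rate follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:predictor}]
A small shift in rank changes a bounded monotone curve little on average, even
if the curve has jumps.

Fix $s$ and condition on $\mathcal H_n$, with no group empty. Put
$Z=f^*(X^s,s)$, $\hat Z=\hat f(X^s,s)$, $U=F_s^*(Z)$, and
$\hat U=\hat F_s(\hat Z)$. Let
\[
\alpha=\rho_m+n^{-1/2},\qquad \delta=\alpha^{2/3},\qquad
\eta=R_s^{1/2}+\|\hat Q_s^*-Q_s^*\|_2.
\]
We may assume $\delta<1/2$. Lemma~\ref{lem:quantile},
Assumption~\ref{as:first}, and $n_s/n\to r_s$ in probability give
$\eta=O_p(\alpha)$. The prediction error is
\[
\{\hat Q_s(\hat U)-\hat Q_s(U)\}+\{\hat Q_s(U)-Q_s^{\fair}(U)\}.
\]
Since $U$ is uniform, the second term has mean square
$\|\hat Q_s-Q_s^{\fair}\|_2^2=O_p(\alpha^2)$ by Theorem~\ref{thm:rate}.

\emph{Large rank errors are rare.}
Suppose $\delta<U<1-\delta$. If $\hat U>U+\delta$, then \eqref{eq:inverse} and
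\eqref{eq:density} give $\hat Q_s^*(U+\delta)\le\hat Z$ and
$Q_s^*(U+\delta)\ge Z+\delta/\bar c$. If $\hat U<U-\delta$, they give
$\hat Q_s^*(U-\delta)>\hat Z$ and $Q_s^*(U-\delta)\le Z-\delta/\bar c$. In each
case, with the corresponding sign,
\[
|\hat Z-Z|+|(\hat Q_s^*-Q_s^*)(U\pm\delta)|\ge\delta/\bar c.
\]
For either sign, the left side restricted to $\{\delta<U<1-\delta\}$ has second
moment at most $\eta^2$. By Markov's inequality, the event
$A=\{\delta<U<1-\delta,\ |\hat U-U|\le\delta\}$ fails with probability at most
$2\delta+2\bar c^2\eta^2/\delta^2$.

\emph{Small rank errors cost little.}
On $A$, monotonicity bounds $|\hat Q_s(\hat U)-\hat Q_s(U)|$ by
$\hat Q_s(U+\delta)-\hat Q_s(U-\delta)$. Moreover,
\[
\int_\delta^{1-\delta}\{\hat Q_s(u+\delta)-\hat Q_s(u-\delta)\}\,du
=\int_{1-2\delta}^1\hat Q_s-\int_0^{2\delta}\hat Q_s\le2\delta(b-a).
\]
Any two values of $\hat Q_s$ differ by at most $b-a$, so
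\[
\E\big[\{\hat Q_s(\hat U)-\hat Q_s(U)\}^2\mid\mathcal H_n\big]
\le(b-a)^2\Big(4\delta+\frac{2\bar c^2\eta^2}{\delta^2}\Big)
=O_p(\alpha^{2/3}).
\]
Combining the two terms and summing over the $K$ groups completes the proof.
\end{proof}

\end{document}
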